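# Absolute continuity of solutions to distributional equations of branching and power-mixture type

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the equation $X\stackrel{d}{=}\sum_i(A_iX_i+B_i)$ in $\mathbb R^d$, with random matrices $A_i$ and possibly infinitely many terms. Our theorems impose no moment, contraction or smoothness condition on the coefficients. Suppose first that each $A_i$ is invertible or zero, and that the number of nonzero $A_i$ is not almost surely one. Then every solution other than a point mass is absolutely continuous on its affine hull, apart from an explicit part coming from extinction of the underlying branching process. For arbitrary matrices, suppose that the branching is supercritical in every direction and that the solution is not carried by a hyperplane. Then $X$ is conditionally absolutely continuous on a random affine subspace determined by the coefficients. As a consequence, for a strictly positive multiplier $T$, finite-mean solutions to the power-mixture equations of Hu, Lin and Stoyanov have no singular continuous part, and a solution to the Pitman–Yor equation has a density if and only if ${\sf E}[1/T]=\infty$.

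## 1. Introduction

Let $X\sim F$ be nonnegative, with mean $\mu\in(0,\infty)$ and Laplace–Stieltjes transform (LS-transform) $\hat F$, and let $T\ge0$ be given. Hu, Lin and Stoyanov [8] characterized distributions by functional equations of *power-mixture type*,
$$\hat F(s)=\rho(\sigma(s)),\qquad \sigma(s)=\int_0^\infty\frac{1-\hat F(ts)}{t}\,{\rm d}F_T(t),\qquad s\ge0.\tag{1}$$
Here $\rho$ is a given LS-transform, and the integrand equals $\mu s$ at $t=0$. The equations in all five of their theorems have this form. The choice $\rho(s)={\rm e}^{-s}$ gives the equation of Pitman and Yor [13],
$$Z\stackrel{d}{=}X+TZ,\tag{2}$$
where $Z$ has the length-biased distribution $x\,{\rm d}F(x)/\mu$ and $X,T,Z$ are independent. Existence and uniqueness for (2) were first settled by Iksanov [9].

We ask what kind of distribution such equations characterize. The nondegenerate explicit solutions in [8] have a density, apart from a possible atom at zero. In general, however, the solution is known only as a limit of iterations. Moreover, (2) says that $Z$ is a perpetuity, and perpetuities can be singular continuous. The Cantor distribution is one example, and Erdős [5] found much less obvious ones.

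Both (1) and the perpetuity equation are special cases of
$$X\stackrel{d}{=}\sum_{i\ge1}(A_iX_i+B_i),\tag{3}$$
the fixed-point equation of the smoothing transform. We treat (3) in $\mathbb R^d$. For invertible weights, we show that the infinite recursion can create a singular part only in the one-term equation. An arbitrarily small probability of branching rules this out.

Densities for (3) have been obtained under a variety of additional assumptions. Athreya [2] treated the Galton–Watson limit. For nonnegative scalar weights and $B_i=0$, Biggins and Grey [3] treated martingale limits with a finite mean number of terms, and Liu [11] used negative moments of the weights. Damek and Mentemeier [4] treated complex weights when the number of terms has a finite second moment. Fill and Janson [6] proved smoothness of the Quicksort limit, and Leckey [10] extended their method to multivariate systems under quantitative lower bounds on the weights. Mei and Liu [12] considered nonnegative matrices and $B_i=0$. Among other hypotheses, they use a directional count of the weights similar to our condition (H) below.

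As in these works, we start from a product inequality for the characteristic function. But the characteristic function of $F$ need not decay at any power rate, even for Eq. (2); see Example 1. We therefore restrict $X$ to an increasing sequence of events that exhausts the probability space, and prove fast decay on each of them. For singular matrices, the main difficulty is to find events that work for all directions at once.

Section 2 contains the results and Section 3 gives examples. Six lemmas are proved in Section 4 and applied in Section 5. Section 6 discusses the scope of the results.

## 2. Formulation of the problem. Main results

Let $A_i$ be random real $d\times d$ matrices and $B_i$ random vectors, $i\ge1$, with an arbitrary joint distribution. Take independent $X_i\sim F$, independent of the coefficients. We call $F$ a *solution* to (3) if the series converges almost surely (a.s.) and its sum has distribution $F$. We call $F$ *full* if it is not concentrated on an affine hyperplane.

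Consider the tree of finite words $v$ of positive integers. The root is $\varnothing$, the children of $v$ are the words $vi$, and $|v|$ is the generation of $v$. Attach to the vertices independent copies $(A_i(v),B_i(v))_{i\ge1}$ of the coefficients, and put
$$L_\varnothing=I,\qquad L_{vi}=L_vA_i(v).$$
Let $\mathcal F_n$ be generated by the coefficients attached to the vertices with $|v|<n$. Given a solution $F$, Kolmogorov's extension theorem provides random vectors $X_v\sim F$ such that
$$X_v=\sum_{i\ge1}\big(A_i(v)X_{vi}+B_i(v)\big)\quad\text{a.s.},\tag{4}$$
and such that, for each $n$, the $X_v$ with $|v|=n$ are independent of each other and of $\mathcal F_n$. This is the recursive tree process of Aldous and Bandyopadhyay [1]. We write $X=X_\varnothing$.

Suppose first that each $A_i$ is invertible or zero, as is automatic for real or complex scalar weights. Let $N\le\infty$ be the number of nonzero $A_i$. The vertices with $L_v\ne0$ form a Galton–Watson tree. Let $\mathcal E$ be the event that this tree is finite, and let $q={\sf P}[\mathcal E]$. On $\mathcal E$, relation (4) shows that $X$ equals
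$$S=\sum_{v:\,L_v\neq0}L_v\sum_iB_i(v).$$

**Theorem 1.** *Suppose that a.s. each $A_i$ is invertible or zero, and that ${\sf P}[N=1]<1$. Let $F$ be a solution to (3) other than a point mass, and let $\lambda$ be Lebesgue measure on the smallest affine subspace carrying $F$. Then*
$$F({\rm d}x)={\sf P}[S\in{\rm d}x,\ \mathcal E]+g(x)\,\lambda({\rm d}x),\tag{5}$$
*where $g\ge0$ is lower semicontinuous and $\int g\,{\rm d}\lambda=1-q$. In particular, $F=g\lambda$ if $N\ge1$ a.s., and $F=q\delta_0+g\lambda$ if all $B_i=0$.*

We turn to arbitrary matrices. For $\theta\in\mathbb R^d$, put
$$N_n(\theta)=\#\{v:\ |v|=n,\ L_v^\top\theta\ne0\}.$$
We say that the branching is *supercritical in every direction* if
$$\text{for every }\theta\ne0\text{ there is }n\text{ such that }1<{\sf E}[N_n(\theta)]\le\infty.\tag{H}$$
Extinction may now occur in some directions and not in others. Let $V_n$ be the linear span of the ranges of the $L_v$ with $|v|=n$, and let $H_n=X+V_n$. The affine space $H_n$ is a function of the coefficients alone (Lemma 1). For example, when (3) has finitely many terms,
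$$H_n=\sum_{|v|<n}L_v\sum_iB_i(v)+V_n.$$
The spaces $V_n$ and $H_n$ decrease, so they are eventually constant. Denote their final values by $V$ and $H$. Lebesgue measure on a single point means the unit mass.

**Theorem 2.** *Assume (H), and let $F$ be a full solution to (3). Then the conditional distribution of $X$ given $H$ is a.s. absolutely continuous with respect to Lebesgue measure on $H$. Moreover, the measure ${\sf P}[X\in\cdot\,,\ V=\mathbb R^d]$ has a density that is an increasing limit of $C^\infty$ functions.*

**Corollary 1.** *Assume (H), and let $F$ be a full solution to (3). If the ranges of $A_1,A_2,\ldots$ a.s. span $\mathbb R^d$, then $F$ is absolutely continuous. If the sequence $(A_i,B_i)_{i\ge1}$ takes only countably many values, this condition is also necessary.*

Once absolute continuity is known, an argument in the manner of Liu [11] gives smoothness. Put
$$D=\min\Big\{1,\ \inf_{|\theta|=1}\sup_i|A_i^\top\theta|\Big\}.$$

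**Corollary 2.** *Suppose that $N_1(\theta)\ge2$ a.s. for each $\theta\neq0$, and that ${\sf E}[D^{-s}]<\infty$ for some $s>0$. Then the characteristic function of every full solution is $O(|\xi|^{-s})$. If this holds for all $s>0$, the solution has a $C^\infty$ density with bounded derivatives.*

Finally, we return to Eq. (1). Let $\rho$ be the LS-transform of a random variable $R\ge0$, and let $\kappa={\sf E}[T^{-1};\,T>0]$. If $\kappa<\infty$, let $q$ be the smallest root in $[0,1]$ of $q=\rho(\kappa(1-q))$. If $\kappa=\infty$, let $q={\sf P}[R=0]$.

**Theorem 3.** *Suppose that ${\sf P}[T>0]>0$, and let $F$ be a solution to (1) with mean $\mu\in(0,\infty)$.*

*(a) The singular part of $F$, including its atoms, has mass at most $q$.*

*(b) If $T>0$ a.s., then $F$ is the sum of $q\delta_0$ and an absolutely continuous measure.*

*(c) In the case of Eq. (2), $F$ is absolutely continuous if and only if $\kappa=\infty$.*

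## 3. Examples

**Example 1.** Let $t_k=2^{-2^k}$ and ${\sf P}[T=t_k]=ct_k$ for $k\ge0$, where $c$ is the normalizing constant. Since ${\sf E}[T]<1$, Eq. (2) has a solution $F$ with mean 1, by [8, Corollary 2]. Here $\kappa=\infty$, so $F$ has a density $g$.

On the other hand,
$$\sigma(s)\le c\sum_k\min\{1,t_ks\}=O(\log\log s),\qquad s\to\infty,$$
so $\hat F(s)={\rm e}^{-\sigma(s)}$ decays more slowly than any power. By Hölder's inequality, $g$ belongs to no $L^p$ with $p>1$. The characteristic function $\varphi$ has no power decay either, because
$$\hat F(s)=\frac1\pi\int_{\mathbb R}\frac{s}{s^2+\xi^2}\,\varphi(\xi)\,{\rm d}\xi.$$
When this equation is written in the form (3), as in the proof of Theorem 3, we have $N=\infty$, and the largest weight has no finite negative moment.

**Example 2.** Let $B$ and $\eta$ be independent Bernoulli variables with parameters $1/2$ and $p$. The equation
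$$X\stackrel{d}{=}\tfrac13(X_1+\eta X_2)+B$$
has the solution $\sum_vL_vB(v)$, which has finite mean. For $p=0$, this is a Cantor distribution. For every $p>0$, it is absolutely continuous by Theorem 1. Since
$${\sf P}[X\le3^{-n}x]\ge\Big(\frac{1-p}{2}\Big)^n{\sf P}[X\le x],$$
the density is unbounded near zero when $0<p<1/3$. Thus lower semicontinuity in Theorem 1 cannot be replaced by continuity.

**Example 3.** Let $(e_1,e_2)$ be a random orthonormal basis of $\mathbb R^2$, and let $B$ be independent of it and uniform on $\{0,1\}^2$. Consider the bounded solution to
$$X\stackrel{d}{=}\tfrac13\langle X_1,e_1\rangle e_1+\tfrac13\langle X_2,e_2\rangle e_2+B.$$
It is full, and both weights have rank one. If the basis is always the standard one, the solution is a product of two Cantor distributions. Hence (H) cannot be replaced by the presence of two nonzero weights whose ranges span the space.

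Now rotate the standard basis by $\pi/4$ with probability $p\in(0,1)$. For each $\theta\ne0$, we have $N_1(\theta)\ge1$ always and $N_1(\theta)=2$ with positive probability. By Corollary 1, the solution has a density.

**Example 4.** Put $d$ systems of positive weights $(T_{i,j})_{i\le N}$, $j=1,\ldots,d$, on one supercritical Galton–Watson tree, with ${\sf E}[\sum_iT_{i,j}]=1$. They may, for instance, come from one branching random walk at $d$ values of its parameter. Suppose that no two systems coincide a.s., and that each additive martingale has a nonconstant limit $W_j$ with mean 1.

The vector $W=(W_1,\ldots,W_d)$ solves (3) with $A_i={\rm diag}(T_{i,1},\ldots,T_{i,d})$ for $i\le N$, $A_i=0$ for $i>N$, and $B_i=0$. The linear space parallel to its affine hull is invariant under the $A_i$; see the proof of Theorem 1. Since the $A_i$ separate the coordinates, this space is invariant under all diagonal matrices. Since no $W_j$ is constant, it equals $\mathbb R^d$. Thus $W$ has a joint density on the survival event.

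## 4. Six lemmas

Let $\varphi$ be the characteristic function of a solution $F$, let $f=|\varphi|$, and let $\Pi_n$ be the orthogonal projection onto $V_n$. All $\sigma$-fields are completed. Events defined by a Borel condition on all $\theta$ are then measurable, by the projection theorem.

**Lemma 1.** *For every solution, $H_n$ is $\mathcal F_n$-measurable, and*
$$\big|{\sf E}[{\rm e}^{{\rm i}\langle\xi,X\rangle}\mid\mathcal F_n]\big|\le\prod_{|v|=n}f(L_v^\top\xi),\qquad\xi\in\mathbb R^d.\tag{6}$$

**Proof.** Use (4) $n$ times to write $X$ as an iterated series. Applying $I-\Pi_n$ term by term removes every $L_vX_v$ with $|v|=n$. This proves the first claim.

For a finite set $J$ of vertices in generation $n$, the vector $X-\sum_{v\in J}L_vX_v$ is the same iterated series with the $X_v$, $v\in J$, replaced by zero. Given $\mathcal F_n$, it is independent of these $X_v$. This gives (6) with the product taken over $J$. Now let $J$ increase to the whole generation. ∎

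For the rest of this section, we assume that (H) holds and that $F$ is full.

**Lemma 2.** *We have $m_n:=\inf_{|\theta|=1}{\sf E}[N_n(\theta)]\to\infty$.*

**Proof.** By Fatou's lemma, $z_n(\theta)={\sf E}[N_n(\theta)]$ is lower semicontinuous. It is unchanged when $\theta$ is multiplied by a nonzero number, and
$$z_{j+n}(\theta)={\sf E}\sum_{|v|=j}z_n(L_v^\top\theta).$$
By (H), $z_1(\theta)>0$ for every $\theta\ne0$. By induction the same holds for each $z_n$, so $m_n>0$ by compactness of the sphere.

Compactness and (H) also give $\varepsilon>0$ and $n_0$ such that $\max_{1\le j\le n_0}z_j(\theta)>1+\varepsilon$ for all $\theta\neq0$. Therefore
$$m_n\ge(1+\varepsilon)\min\{m_{n-1},\ldots,m_{n-n_0}\},\qquad n\ge n_0,$$
and the claim follows. ∎

Choose $\ell$ with $m_\ell>3$. From now until the end of the proof of Theorem 2, we count $\ell$ generations as one, and relabel the children of each vertex by positive integers. This preserves $V$, $H$, the branching structure and the conclusions of Lemma 1, which are all that we shall use. Thus we may assume that $m_1>3$.

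Given an integer $K$, call a child $vi$ *good for $\theta$* if
$$i\le K,\qquad\|A_i(v)\|\le K,\qquad|L_{vi}^\top\theta|>|L_v^\top\theta|/K.$$
The expected number of good children of the root is lower semicontinuous in $\theta$, and increases to $z_1(\theta)$ as $K\to\infty$. By compactness, we can fix $K$ so that it exceeds 3 for all $\theta\neq0$.

Select, in an $\mathcal F_n$-measurable way, $y$ vertices of generation $n$ with $L_v^\top\theta\ne0$. Their numbers of good children are conditionally independent, lie in $[0,K]$, and have means above 3. Hoeffding's inequality [7] gives
$${\sf P}[\text{they have fewer than }2y\text{ good children in total}\mid\mathcal F_n]\le{\rm e}^{-2y/K^2}.\tag{7}$$
Let $\mathcal G_n(\theta)$ be the set of vertices in generation $n$ reached from the root through children good for $\theta$. By (7), for every $\theta\neq0$,
$${\sf P}[\#\mathcal G_n(\theta)\ge2^n\text{ for all }n]\ge p_0:=\prod_{n\ge0}\big(1-{\rm e}^{-2^{n+1}/K^2}\big)>0.\tag{8}$$

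The next lemma gives Cramér's condition without any contraction assumption.

**Lemma 3.** *There are $r_0>0$ and $\beta<1$ such that $f(\xi)\le\beta$ for $|\xi|\ge r_0$.*

**Proof.** The set $\{f=1\}$ is a closed subgroup of $\mathbb R^d$. It contains no line because $F$ is full, so it is discrete. Choose $r_0$ such that $f(\xi)<1$ for $0<|\xi|\le r_0$, and put
$$\mathcal R=\{\xi:\ r_0/K\le|\xi|\le r_0\},\qquad\delta=\min_{\mathcal R}(1-f)>0.$$
For $\xi\neq0$, let $h_n(\xi)$ be the probability that $L_v^\top\xi\in\mathcal R$ for some $v\in\bigcup_{m\le n}\mathcal G_m(\xi)$, and let $h=\lim_nh_n$.

We first show that $1-f\ge\delta h_n$. This is clear if $n=0$ or $\xi\in\mathcal R$. For $\xi\notin\mathcal R$, inequality (6) and induction give
$$1-f(\xi)\ge{\sf E}\Big[1-\prod_i\big(1-\delta h_{n-1}(A_i^\top\xi)\big)\Big]\ge\delta\,{\sf E}\Big[1-\prod_i\big(1-h_{n-1}(A_i^\top\xi)\big)\Big]=\delta h_n(\xi).$$
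The products run over the good children of the root. The second inequality holds because the first product is convex in $\delta\in[0,1]$. Hence
$$1-f\ge\delta h.\tag{9}$$

Choose $r_1\in(0,r_0/K)$ such that $(1+1/\delta)(1-f(\theta))\le p_0/2$ whenever $|\theta|=r_1$. Let $|\xi|>r_0$ and $\theta=r_1\xi/|\xi|$, so that $\mathcal G_n(\theta)=\mathcal G_n(\xi)$. Let $\Omega_0$ be the event that the growth in (8) occurs and that no $L_v^\top\theta$ or $L_v^\top\xi$, with $v\in\bigcup_n\mathcal G_n(\xi)$, lies in $\mathcal R$. Then
$${\sf P}[\Omega_0]\ge p_0-h(\theta)-h(\xi).$$

A step to a good child changes the norm by a factor in $[1/K,K]$, so it cannot jump over $\mathcal R$. On $\Omega_0$, therefore, all these vertices satisfy
$$r_0r_1/|\xi|\le|L_v^\top\theta|\le r_0.$$
On this annulus $f$ is bounded away from 1, so $\prod_{|v|=n}f(L_v^\top\theta)\to0$ on $\Omega_0$. By (6), $f(\theta)\le1-{\sf P}[\Omega_0]$. Combining these bounds with (9) at $\theta$, we obtain
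$$h(\xi)\ge p_0-h(\theta)-(1-f(\theta))\ge p_0/2.$$
Now (9) at $\xi$ gives the claim, with $\beta=1-\delta p_0/2$. ∎

We also need a classical counting bound. Signs take the three values $-,0,+$.

**Lemma 4.** *A family of $m$ linear forms on $\mathbb R^r$ has at most $(2m+1)^r$ different sign vectors.*

**Proof.** Let $s(m,r)$ be the largest possible number. The points with a given sign vector form a convex set. An additional nonzero form splits this set only if its kernel meets the set, and then into at most three parts. Hence $s(m,r)\le s(m-1,r)+2s(m-1,r-1)$. Since $s(0,r)=s(m,0)=1$, the bound follows by induction. ∎

The next lemma extends the growth in (8) from one direction to an open cone.

**Lemma 5.** *There exist $p>0$, an integer $n_1$, linear forms $l_1,\ldots,l_b$ on $\mathbb R^d$, finitely many open cones $U_j\subset\mathbb R^d\setminus\{0\}$, and events $\Gamma_{j,n}\in\mathcal F_n$, $n\ge n_1$, decreasing in $n$ to events $\Gamma_j$, with the following properties.*

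*(i) The signs of $l_1(x),\ldots,l_b(x)$ determine whether $x=0$. If $x\neq0$, they determine an index $j$ such that $x\in U_j$.*

*(ii) On $\Gamma_{j,n}$, for every $\theta\in U_j$, at least $2^n$ vertices of generation $n$ satisfy $|L_v^\top\theta|\ge(2K)^{-n}|\theta|$.*

*(iii) ${\sf P}[\Gamma_j]\ge p$ and ${\sf P}[\Gamma_{j,n}\setminus\Gamma_j\mid\mathcal F_n]\le{\rm e}^{-2^n/K^2}$.*

**Proof.** Let $\mathcal T_n$ be the set of vertices in generation $n$ reached through steps with $i\le K$ and $\|A_i(v)\|\le K$. Put $\varepsilon_n=(2K^2)^{-n}$. For $v\in\mathcal T_n$ we have $\|L_v\|\le K^n$, and hence
$$|L_v^\top\theta'|\ge2(2K)^{-n},\quad|\theta-\theta'|\le\varepsilon_n\quad\Longrightarrow\quad|L_v^\top\theta|\ge(2K)^{-n}.\tag{10}$$

For a nonempty Borel set $\Theta$ of unit vectors, let $\Gamma_n(\Theta)$ be the following event: for all $\theta\in\Theta$ and $n_1\le m\le n$, at least $2^m$ vertices $v\in\mathcal T_m$ satisfy $|L_v^\top\theta|\ge(2K)^{-m}$.

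Choose an $\varepsilon_{n+1}$-net in $\Theta$ with at most $(3/\varepsilon_{n+1})^d$ points. On $\Gamma_n(\Theta)$, apply (7) to each net point $\theta'$ and $2^n$ of the corresponding vertices. Their good children $w$ lie in $\mathcal T_{n+1}$ and satisfy $|L_w^\top\theta'|\ge2(2K)^{-n-1}$. By (10),
$${\sf P}[\Gamma_n(\Theta)\setminus\Gamma_{n+1}(\Theta)\mid\mathcal F_n]\le(3/\varepsilon_{n+1})^d\,{\rm e}^{-2^{n+1}/K^2}.$$
Choose $n_1\ge1$ so large that, for every $n\ge n_1$, the sum of these bounds from $n$ onward is at most ${\rm e}^{-2^n/K^2}$, and this number is at most $p_0/2$.

If $\Theta$ has diameter at most $\varepsilon_{n_1}$, then (8) at one point of $\Theta$, together with (10), gives ${\sf P}[\Gamma_{n_1}(\Theta)]\ge p_0$. Thus (ii) and (iii) hold for the cone over $\Theta$, with $p=p_0/2$.

Finally, take an integer $Q>\sqrt d/\varepsilon_{n_1}$ and all the forms $Qx_a-kx_{a'}$, where $1\le a,a'\le d$ and $k$ is an integer with $|k|\le Q$. Their signs show whether $x=0$. If $x\ne0$, they identify a coordinate $x_{a'}$ of largest modulus and its sign, and they place each ratio $x_a/x_{a'}$ in an interval of length $1/Q$. So the unit vectors with a given sign vector form a set of diameter at most $\sqrt d/Q$. Enlarge each such set to a relatively open set $\Theta_j$ of diameter at most $\varepsilon_{n_1}$. Let $U_j$ be the cone over $\Theta_j$, and let $\Gamma_{j,n}=\Gamma_n(\Theta_j)$. ∎

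Write $\Gamma_{j,n}(v)$ and $\Gamma_j(v)$ for the same events in the subtree rooted at $v$. Say that $\theta$ is *caught* if, for some $v$ and $j$, we have $L_v^\top\theta\in U_j$ and $\Gamma_j(v)$ occurs. The last lemma shows that there are no exceptional surviving directions.

**Lemma 6.** *Almost surely, every $\theta\notin V^\perp$ is caught.*

**Proof.** We prove a statement about forests, which permits induction on the dimension. Take countably many independent copies of the tree, and attach to each root $a$ a deterministic linear map $M_a:\mathbb R^r\to\mathbb R^d$. A vertex $v$ of the tree $a$ carries the map $L_{a,v}^\top M_a$. Say that the vertex *sees* $\theta\in\mathbb R^r$ if this map does not vanish at $\theta$. Define "caught" using these maps, and say that $\theta$ *dies* if in some generation no vertex of the forest sees it.

We claim that a.s. every $\theta\in\mathbb R^r$ is caught or dies. The lemma is the case of one root carrying the identity.

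*Step 1 (Directions seen by many roots).* Fix $k\ge1$. The common kernel of any family of linear maps on $\mathbb R^r$ is the common kernel of at most $r$ of them. We can therefore choose successively disjoint, possibly empty, sets $I_1,\ldots,I_k$ of at most $r$ roots each, such that
$$E_m:=\bigcap_{a\in I_m}\ker M_a=\bigcap_{a\notin I_1\cup\cdots\cup I_{m-1}}\ker M_a.$$
Then $E_1\subset\cdots\subset E_k$. A vector in $E_k$ is seen by at most $kr$ roots. A vector outside $E_k$ is seen by a root in each $I_m$.

Consider the at most $bkr$ forms $l_s\circ M_a$ with $a\in\bigcup_m I_m$. Fix a sign vector attained outside $E_k$. By Lemma 5(i), it specifies $k$ distinct roots $a$, and indices $j(a)$, such that $M_a\theta\in U_{j(a)}$ for every $\theta$ with these signs. All such $\theta$ are caught unless the $k$ independent events $\Gamma_{j(a)}(a)$ all fail. By Lemma 4,
$${\sf P}[\text{some }\theta\notin E_k\text{ is not caught}]\le(2bkr+1)^r(1-p)^k.\tag{11}$$
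This bound does not depend on the maps $M_a$.

*Step 2 (Induction on $r$).* The claim is trivial for $r=0$. Let $r\ge1$ and fix $\theta_0\ne0$. Whenever a vertex of generation $n$ sees $\theta_0$, the conditional probability given $\mathcal F_n$ that $\theta_0$ is caught is at least $p$. By Lévy's zero–one law, $\theta_0$ a.s. dies or is caught. If it is caught, the number of vertices of generation $n$ seeing it tends to infinity, by Lemma 5(ii).

Hence the first generation $\tau$ in which this number is zero or exceeds $kr$ is a.s. finite. Condition on $\mathcal F_\tau$, and regard generation $\tau$ as the roots of a new forest. A vector that is caught or dies in the new forest does the same in the original one.

If no new root sees $\theta_0$, all the maps factor through $\mathbb R^r/\mathbb R\theta_0$, and the induction hypothesis applies. Otherwise, the space $E_k$ of the new forest does not contain $\theta_0$. The induction hypothesis then applies to $E_k$, and (11) applies to its complement.

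Thus the claim fails with probability at most $(2bkr+1)^r(1-p)^k$. Let $k\to\infty$. ∎

## 5. Proofs of the main results

We begin with Theorem 2, from which the other results follow.

**Proof of Theorem 2.**

*Step 1 (An exhaustion).* For $n\ge1$, let $G_n$ be the following event: for every unit vector $\theta\in V_n$, there are an index $j$ and a word $v$, of length at most $n$ and with letters at most $n$, such that
$$L_v^\top\theta\in U_j,\qquad|L_v^\top\theta|>1/n,\qquad\Gamma_j(v)\text{ occurs}.\tag{12}$$
The events $G_n$ increase. The conditions in (12) are open in $\theta$, the unit sphere of $V$ is compact, and $V_n=V$ eventually. Hence Lemma 6 gives ${\sf P}[\bigcup_nG_n]=1$.

On $G_n$, Lemma 5(ii) shows that no nonzero vector of $V_n$ is orthogonal to $V$. Therefore $V=V_n$ and $H=H_n$ on $G_n$.

*Step 2 (Fourier decay on $G_n$).* For $m\ge n_1$, define $G_{n,m}$ in the same way, with $\Gamma_j(v)$ replaced by $\Gamma_{j,n+m-|v|}(v)$. Then $G_n\subset G_{n,m}$ and $G_{n,m}\in\mathcal F_{n+m}$. By Lemma 5(iii),
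$${\sf P}[G_{n,m}\setminus G_n\mid\mathcal F_n]\le C_n{\rm e}^{-2^m/K^2},$$
where $C_n$ is the finite number of admissible pairs $(v,j)$.

For $|w|=n+m$, the range of $L_w$ lies in $V_n$, so $L_w^\top\xi=L_w^\top\Pi_n\xi$. By (12) and Lemma 5(ii), on $G_{n,m}$ at least $2^m$ vertices $w$ of this generation satisfy
$$|L_w^\top\xi|\ge n^{-1}(2K)^{-n-m}|\Pi_n\xi|.$$
Apply (6) in generation $n+m$, together with Lemma 3. On the event $\{|\Pi_n\xi|\ge r_0n(2K)^{n+m}\}$, we obtain
$$\big|{\sf E}[{\rm e}^{{\rm i}\langle\xi,X\rangle}{\bf 1}_{G_n}\mid\mathcal F_n]\big|\le\beta^{2^m}+C_n{\rm e}^{-2^m/K^2}.$$
Taking the largest permitted $m$, when there is one, gives
$$\big|{\sf E}[{\rm e}^{{\rm i}\langle\xi,X\rangle}{\bf 1}_{G_n}\mid\mathcal F_n]\big|\le C_n'\exp\big(-c_n|\Pi_n\xi|^\gamma\big),\qquad\gamma=\frac{\log2}{\log(2K)},\tag{13}$$
with deterministic constants $C_n',c_n>0$. After increasing $C_n'$, this holds for all values of $|\Pi_n\xi|$.

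*Step 3 (Densities).* Take a regular version of the conditional measure ${\sf P}[X\in\cdot\,,G_n\mid\mathcal F_n]$. By Lemma 1, it is carried by $H_n$. Almost surely, it satisfies (13) for all rational $\xi$, and hence for all $\xi$. Fourier inversion on $V_n$ shows that it is absolutely continuous with respect to Lebesgue measure $\lambda_{H_n}$ on $H_n$.

Let $\mathcal N$ be a Borel set of pairs $(h,x)$ that is null for ${\sf P}[H\in{\rm d}h]\,\lambda_h({\rm d}x)$, and denote its sections by $\mathcal N_h$. Then $\lambda_H(\mathcal N_H)=0$ a.s. Since $H=H_n$ on $G_n$,
$${\sf P}[(H,X)\in\mathcal N,\ G_n]\le{\sf P}[X\in\mathcal N_{H_n},\ \lambda_{H_n}(\mathcal N_{H_n})=0,\ G_n]=0.$$
Letting $n\to\infty$ and applying the Radon–Nikodym theorem proves the first assertion.

For the second, multiply (13) by the indicator of $\{V_n=\mathbb R^d\}$ and take expectations. This shows that ${\sf P}[X\in\cdot\,,\ G_n,\ V=\mathbb R^d]$ has a rapidly decreasing Fourier transform, and hence a $C^\infty$ density $g_n$. These measures increase to ${\sf P}[X\in\cdot\,,\ V=\mathbb R^d]$, so the functions $g_n$ increase to a density of that measure. ∎

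We now return to the original numbering of generations.

**Proof of Theorem 1.** If ${\sf E}[N]\le1$, then $q=1$ because ${\sf P}[N=1]<1$, and (5) holds with $g=0$. Suppose that ${\sf E}[N]>1$.

Write the affine hull of $F$ as $a+E$, where $E$ is a linear space and $a\perp E$. If $\xi\perp E$, then $f(t\xi)=1$ for all real $t$. By (6), a.s. $f(tA_i^\top\xi)=1$ for all rational $t$, and hence for all real $t$. This means that $A_i^\top\xi\perp E$. Consequently, $A_iE\subset E$ a.s.

Let $\Pi$ be the orthogonal projection onto $E$. The vectors $X_v-a=\Pi X_v$ satisfy (4) in $E$, with coefficients $A_i|_E$ and $\Pi(A_ia+B_i)$. Their distribution is full in $E$. Each restricted matrix is invertible or zero, and $N_1(\theta)=N$ for all nonzero $\theta\in E$. So (H) holds for the restricted equation.

Outside $\mathcal E$, the Galton–Watson tree a.s. has vertices in every generation. This remains true when $N=\infty$ is possible, since a vertex with infinitely many children a.s. has descendants at every depth. Thus, for the restricted equation, $V=E$ a.s. outside $\mathcal E$, and $V=\{0\}$ on $\mathcal E$. Theorem 2 gives a lower semicontinuous density for ${\sf P}[X\in\cdot\,,\mathcal E^c]$. Since $X=S$ on $\mathcal E$, we obtain (5). ∎

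**Proof of Corollary 1.** If the ranges a.s. span $\mathbb R^d$, then $V_n=\mathbb R^d$ for all $n$ by induction, and Theorem 2 applies. Conversely, suppose that the coefficient sequence takes countably many values. Then so does $H_1$. If ${\sf P}[V_1\ne\mathbb R^d]>0$, it follows from $X\in H_1$ that $F$ charges a proper affine subspace. ∎

**Proof of Corollary 2.** Condition (H) holds, and $D>0$ a.s., so the ranges span $\mathbb R^d$. By Corollary 1 and the Riemann–Lebesgue lemma, $f(\xi)\to0$ as $|\xi|\to\infty$.

Let $i(\xi)$ be the first index with $|A_i^\top\xi|\ge D|\xi|/2$, and put
$$\varepsilon(\xi)={\sf E}\Big[(2/D)^s\prod_{i\ne i(\xi)}f(A_i^\top\xi)\Big].$$
If $|\xi_n|\to\infty$ and $\xi_n/|\xi_n|\to\theta$, then a.s. $|A_i^\top\xi_n|\to\infty$ for at least two indices $i$. By dominated convergence and compactness of the sphere, $\varepsilon(\xi)\to0$ at infinity. Choose $r$ such that $\varepsilon(\xi)\le1/2$ for $|\xi|\ge r$.

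For $M>0$, the bounded weight $w_M(\xi)=\min\{|\xi|^s,M\}$ satisfies
$$w_M(\xi)\le(2/D)^s\,w_M(A_{i(\xi)}^\top\xi).$$
By (6), $w_M(\xi)f(\xi)\le\varepsilon(\xi)\|w_Mf\|_\infty$. Hence $\|w_Mf\|_\infty\le r^s$. Let $M\to\infty$ to obtain the decay. The last assertion follows by Fourier inversion. ∎

**Proof of Theorem 3.** We use the Poisson representation that Iksanov [9] employed for Eq. (2). Let $\nu({\rm d}t)=t^{-1}{\rm d}F_T(t)$ on $(0,\infty)$. Its total mass is $\kappa$. Given $R$, let $A_1\ge A_2\ge\cdots$ be the points of a Poisson process with intensity $R\nu$, followed by zeros if there are finitely many. Put $B_1=\mu R\,{\sf P}[T=0]$, and $B_i=0$ for $i\ge2$. For independent $X_i\sim F$, the exponential formula gives
$${\sf E}\exp\Big(-s\sum_i(A_iX_i+B_i)\Big)={\sf E}[{\rm e}^{-R\sigma(s)}]=\hat F(s).$$
Thus $F$ solves (3).

Since $\mu>0$, we have ${\sf P}[R>0]>0$. Given any positive value of $R$, the sum $\sum_iA_i$ is nonconstant, because $\nu\ne0$. Hence $F$ is not a point mass.

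If $\kappa<\infty$, the generating function of $N$ is $z\mapsto\rho(\kappa(1-z))$. If $\kappa=\infty$, then $N=0$ on $\{R=0\}$ and $N=\infty$ otherwise. In both cases ${\sf P}[N=1]<1$, and ${\sf P}[\mathcal E]$ is the number $q$ defined before the theorem. Theorem 1 now gives (a). It also gives (b), since all $B_i$ vanish when $T>0$ a.s.

For Eq. (2) we have $R=1$. If $\kappa=\infty$, then $q=0$, and $F$ is absolutely continuous by (a). If $\kappa<\infty$, then $N=0$ with probability ${\rm e}^{-\kappa}$, so $F$ has an atom at $\mu\,{\sf P}[T=0]$. This proves (c). ∎

## 6. Concluding remarks

**Remark 1.** Theorem 3 accounts for the form of the explicit solutions in [8]. For Eq. (2) with $T$ uniform on $[p,1]$, $0<p<1$, we have $\kappa=\log(1/p)/(1-p)$ and $q=p$. For $\rho(s)=1/(1+s)$ and $T=p$, we again obtain $q=p$. In both cases the solution found in [8] is an atom of mass $p$ at zero plus an exponential component.

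**Remark 2.** Because singular matrices are allowed, the results also cover finite systems of equations of the form (3), such as those arising from multitype branching processes and Pólya urns. One stacks independent copies of the unknown vectors into a single vector. Suppose, for example, that each unknown distribution is full, and that each equation has at least one invertible weight a.s. and at least two with positive probability. Then Corollary 1 shows that all the unknown distributions are absolutely continuous.

**Remark 3.** For weights that are invertible or zero, the only case excluded from Theorem 1 is $N=1$ a.s. This is the perpetuity equation, which contains the Bernoulli convolutions. For general matrices, Theorem 2 makes no assertion when (H) fails. Example 3 shows that perpetuities can then reappear in individual coordinates.
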